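# Mean Run Times from Unbounded Noise

Claude

*Autonomous unpublished manuscript*

### Optimal Benchmarking When Few Runs Are Calm

**Abstract.** A computer can delay a benchmark run by any amount, and the delay may depend on everything that ran before. Averages are ruined by such delays, while minima and medians rank programs incorrectly when the programs have variability of their own. We show that the difference of mean run times can be recovered nonetheless, and we determine the optimal precision over all designs and estimators. If run times are bounded and the environment can only slow programs down, then $m$ calm runs hidden among any number of arbitrarily disturbed ones give precision of order $m^{-1/2}$, as if we knew which runs they were. If the noise is two-sided and we know only that some fraction of its values lie close together, we find the optimal precision up to absolute constants, in all parameters and under every moment condition on the programs. With $n$ runs, it is of order $n^{-1/4}$ for programs of finite variance and $n^{-1/2}\ln n/\ln\ln n$ for bounded ones. Simple randomization is optimal throughout, and state costs only a constant factor.

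## 1 Introduction

Performance work depends on telling which of two programs is faster on average. The machine that takes the measurements adds noise of its own, through caches, thermal control and competing jobs, and this noise reacts to the experiment. Melis (2026) models it as an arbitrary adaptive process that affects all programs additively, and proves that randomized designs then estimate the difference of mean run times at the rate $n^{-1/2}$. The guarantee requires a hard bound on the noise in every run and deteriorates in proportion to that bound. Relaxing the bound is the first problem left open there.

The bound matters because occasional long stalls are a familiar feature of timing data. Practitioners respond by reporting a minimum or a median. These discard the program's own slow runs, such as garbage collections and retries, along with the machine's. The question is whether the two kinds of slowness can be separated when neither distribution is known and the machine's changes adversarially.

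We show that they can, and find what it costs. We make three contributions:

1. Estimators of the mean difference that need no bound, moment or mixing condition on the noise, and a confidence interval that is valid in every environment (Sections 5–7).
2. The optimal precision when the environment can only add delay (Theorem 7). It does not depend on the number of disturbed runs.
3. The optimal precision for two-sided noise (Theorem 9). The proof rests on an inequality for polynomials under positive definite weights (Lemma 11).

The table shows the rates when the confidence, the scales and the clustering fraction of Definition 3 are held fixed. Every entry has matching upper and lower bounds.

| Programs | One-sided noise, $m$ calm runs | Two-sided noise, $n$ runs |
|---|---|---|
| Finite variance | $m^{-1/4}$ | $n^{-1/4}$ |
| Finite $k$-th moment | $m^{-(k-1)/2k}$ | $n^{-(k-1)/2k}$ |
| Bounded | $m^{-1/2}$ | $n^{-1/2}\ln n/\ln\ln n$ |

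Even for i.i.d. noise with an atom, the closest earlier result that we know of uses a number of samples exponential in the inverse precision (Section 8.4).

## 2 Conventions

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. A subscript $k$ allows the constant to depend on $k$. The letters $c$ and $C$ denote small and large positive absolute constants.

The error probability is $\alpha\in(0,1/10]$, and $\ell=\ln(1/\alpha)$. We set $1/\infty=0$.

The point mass at $x$ is $[x]$, and convolution is $*$. A measure $\mu$ has transforms $\tilde\mu(z)=\int e^{-zx}\mu(dx)$ and $\hat\mu(t)=\tilde\mu(-it)$. The Poisson kernel, or Cauchy density of scale $y$, is $P_y(t)=y/(\pi(t^2+y^2))$.

## 3 Problem Formalization

### 3.1 The Measurement Model

We compare programs $f$ and $g$ in one configuration, under the additive model of Melis (2026). The multiplicative model reduces to it by taking logarithms.

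**Definition 1 (Experiment).** The programs have unknown run time distributions $\mu_f$ and $\mu_g$. For $i=1,\dots,n$:

1. The environment chooses the noise $\epsilon_i\in\mathbb R$. It may use the entire past and any hidden state or randomness.
2. The design chooses $F_i\in\{f,g\}$, using past observations and fresh randomness.
3. The true run time $\tau_i\sim\mu_{F_i}$ is drawn afresh, and $T_i=\tau_i+\epsilon_i$ is observed.

The *delta* is $\delta=\int x\,d\mu_f-\int x\,d\mu_g$. Under *simple randomization*, each $F_i$ is a fair coin.

**Definition 2 (Program classes).** For $k\in(1,\infty]$ and $s>0$, the class $\mathcal M_k(s)$ consists of the distributions of random variables with $L^k$ norm at most $s$. Its members supported on $[0,\infty)$ form $\mathcal M_k^+(s)$.

Our estimators do not change when a constant is added to all measurements. Thus $\tau_i$ may be read as the run time relative to an unknown baseline common to both programs. Section 8.2 allows separate baselines.

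### 3.2 Calm Runs and Precision

Nothing can be learnt if every run carries Gaussian noise of enormous variance, so some condition is needed. Ours concern only the realized noise values and say nothing about their dynamics.

**Definition 3 (Floored and clustered noise).** Let $M\ge0$. The sequence $\epsilon_1,\dots,\epsilon_n$ is

- *$(M,m)$-floored* if all $\epsilon_i\ge0$ and at least $m$ of them are at most $M$;
- *$(M,p)$-clustered* if $|\epsilon_i-\epsilon_j|\le M$ for at least $pn^2$ ordered pairs $(i,j)$.

The first condition is the usual argument for taking the minimum (Chen and Revels, 2016). The second holds if a fraction $\sqrt p$ of the noise values fall in one unknown window of length $M$. It also holds if the machine moves among $1/p$ unknown modes of that width.

**Definition 4 (Precision).** Fix a program class and one of the two conditions. A design and an estimator $\hat\delta$ have *precision* $\omega$ if, for all programs in the class and every environment,
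$$P\big(|\hat\delta-\delta|>\omega\text{ and the noise satisfies the condition}\big)\le\alpha .$$
The *optimal precision* $\omega^*$ is the infimum of $\omega$ over all designs, adaptive ones included, and all estimators.

An estimator of precision $\omega$ identifies the faster program whenever $|\delta|>\omega$. Our lower bounds use pairs of instances with opposite deltas, so the rates below are also those of the decision problem.

## 4 Neither the Mean nor the Minimum

**Example 5.** Let $f$ always take time $1$. Let $g$ take time $20$ with probability $1/10$ and time $0$ otherwise. Then $f$ is twice as fast on average. Even without noise, the minimum, the median and the 20% trimmed mean all prefer $g$ in the limit.

The sample mean prefers $f$. But a single delay longer than $20n$ determines its verdict, and under simple randomization that delay falls on either program with probability $1/2$.

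The slow runs of $g$ cannot be told from outliers one by one. What distinguishes them is that the environment, which moves before the coin is tossed, must offer the same outliers to both programs.

## 5 Transforms to Deltas

All our upper bounds use simple randomization. Define
$$S_f(z)=2\sum_{i=1}^n\mathbb 1_{F_i=f}\,e^{-zT_i},\qquad \Phi(z)=\sum_{i=1}^ne^{-z\epsilon_i},\qquad R_f=S_f-\tilde\mu_f\Phi ,$$
and likewise for $g$. We use imaginary $z$ for the class $\mathcal M_k(s)$, and $\operatorname{Re}z\ge0$ for $\mathcal M_k^+(s)$. In both cases $|\tilde\mu(z)|\le1$ throughout the class. Moreover, $R_f(z)$ is a sum of martingale differences, the $i$-th having modulus at most $3|e^{-z\epsilon_i}|$.

The environment thus enters through the unknown factor $\Phi$, which both programs share. We cancel it by cross-multiplication.

**Definition 6 (Residual).** A *candidate* is a pair $\mu'=(\mu_f',\mu_g')$ from the program class. We denote its delta by $\delta'$. Its *residual* is
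$$Z_{\mu'}=\tilde\mu_g'S_f-\tilde\mu_f'S_g .$$

Let $\rho=\mu_f*\mu_g'-\mu_g*\mu_f'$. This signed measure has total mass zero, and
$$\int x\,d\rho=\delta-\delta',\qquad \int|x|^d\,d|\rho|\le2(2s)^d\quad(1\le d\le k).\tag{1}$$
Also, $Z_{\mu'}=\tilde\rho\Phi+\tilde\mu_g'R_f-\tilde\mu_f'R_g$. Let $\|\cdot\|$ be the norm of $L^2(\Pi)$, where $\Pi$ is a probability distribution over $z$. Then, for all candidates at once,
$$\big|\,\|Z_{\mu'}\|-\|\tilde\rho\Phi\|\,\big|\le\|R_f\|+\|R_g\|.\tag{2}$$

The true pair has $\rho=0$ and hence a small residual. Since $Z_{\mu'}$ is linear in $\mu'$, finding candidates with small residuals is a convex problem. It remains to show that a small value of $\|\tilde\rho\Phi\|$ forces $\rho$ to have a small first moment. The obstacle is that the environment controls $\Phi$ and can make it nearly vanish at most frequencies.

## 6 Floored Noise

**Theorem 7 (Optimal precision with a floor).** Let $k\in(1,\infty]$, $\ell\le m\le n/2$ and $\eta=\sqrt{\ell/m}$. For programs in $\mathcal M_k^+(s)$ and $(M,m)$-floored noise,
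$$\omega^*\asymp_k\min\big\{s,\;M\eta+s\eta^{1-1/k}\big\}.$$
Simple randomization attains the upper bound, which also holds for $n/2<m\le n$.

The proofs for this section are in Appendix A.

### 6.1 Bounded Programs

For $k=\infty$, the theorem gives precision of order $(M+s)\sqrt{\ell/m}$. This is what the difference of means achieves on the $m$ calm runs alone. The other $n-m$ runs need not be identified, and their number is irrelevant.

Let $y=1/(M+s)$, and let $\Pi$ be the distribution of $y+it$ with $t\sim P_y$. The estimator is the delta of a candidate that minimizes $\|Z_{\mu'}\|$. It does not use $m$ or $\alpha$. Its analysis rests on the following inequality.

**Lemma 8 (Reflection).** Let $\rho$ be a real signed measure on $[0,2s]$ with total mass zero, and let all $\epsilon_i\ge0$. Then
$$\Big|\int x\,d\rho\Big|\;\Phi(2y)\le\frac{e^{2sy}}{y}\,\|\tilde\rho\Phi\| .$$

The quantity $\Phi(2y)$ also bounds the variance of $R_f$ and $R_g$ on the line $\operatorname{Re}z=y$, up to a constant. Any disturbed run that adds to the variance therefore adds as much to the signal. This is why $n$ drops out.

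### 6.2 Unbounded Programs

For $k<\infty$, a closed formula suffices. Let $K=\lceil k\rceil-1$ and $L=2K(M+s\eta^{-1/k})$, and set
$$\hat\delta=L\sum_{j=1}^K\frac{(-1)^{j-1}}{j}\binom Kj\ln\frac{S_g(j/L)}{S_f(j/L)},\tag{3}$$
or $\hat\delta=0$ if one of the programs was never run.

For programs of finite variance, $K=1$. Then (3) is the difference between the two *soft minima* $-L\ln\sum_ie^{-T_i/L}$, each taken over the runs of one program. The ordinary minimum is the limit $L\to0$. It is inconsistent by Example 5, while the right positive $L$ is optimal.

## 7 Clustered Noise

**Theorem 9 (Optimal precision without a floor).** Let $k\in(1,\infty]$, $\ell\le n$, $0<p\le1/2$ and $\eta=p^{-1}\sqrt{\ell/n}$. For programs in $\mathcal M_k(s)$ and $(M,p)$-clustered noise,
$$\omega^*\asymp\min\Big\{s,\;\eta\inf_{1\le d\le k}\big(dM+s\eta^{-1/d}\big)\Big\}.$$
The constants are absolute, and simple randomization attains the upper bound.

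The proofs for this section are in Appendix B.

For fixed finite $k$ and $\eta\le1$, the second term is of order $M\eta+s\eta^{1-1/k}$. For bounded programs with $M=s$ and small $\eta$, it is of order
$$s\eta\,\frac{\ln(1/\eta)}{\ln\ln(1/\eta)} .$$
The lower bound uses i.i.d. noise, so an adaptive adversary is no harder than a memoryless one, up to a constant.

### 7.1 An Interval That Is Always Valid

For $r>0$, let $\Pi$ be the distribution of $it$, where $t$ has density $r/(2t^2)$ on $|t|>r$. Let $e_\alpha=6\sqrt{2n\ln(4/\alpha)}$, and define the interval
$$\mathcal I_r=\{\delta':\|Z_{\mu'}\|\le e_\alpha\}.$$

**Proposition 10 (Coverage).** In every environment, $\|R_f\|+\|R_g\|\le e_\alpha$ with probability at least $1-\alpha$. On this event, $\delta\in\mathcal I_r$, and every candidate with $\|Z_{\mu'}\|\le e_\alpha$ has $\|\tilde\rho\Phi\|\le2e_\alpha$.

Consider the rule that names a winner only if $\mathcal I_r$ is non-empty and excludes zero, and otherwise abstains. Its error probability is at most $\alpha$ whatever the noise does. Clustering is needed only to make the interval short.

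### 7.2 The Width of the Interval

At low frequencies, $\tilde\rho(it)/t$ is close to a polynomial whose value at zero has modulus $|\delta-\delta'|$. We control this polynomial under the weight $|\Phi(it)|^2$. Under an arbitrary weight, extrapolation to zero can cost a factor exponential in the degree. Our weight is positive definite, and this reduces the cost to a linear factor.

**Lemma 11 (Polynomials under positive definite weights).** Let $W:\mathbb R\to[0,1]$ be continuous, compactly supported and positive definite, with $I=\int W>0$. Let $D\ge1$ be an integer, $c_0=10^{-4}$ and $0\le r\le c_0I/D$. Every complex polynomial $q$ of degree less than $D$ satisfies
$$\int_{|t|>r}|q(t)|^2W(t)\,dt\ge c_0\,\frac ID\,|q(0)|^2 .$$

**Proposition 12 (Width).** Let $d\in(1,k]$ be finite, $L=dM+s\eta^{-1/d}$ and $0<r\le c_0p/(50L)$. If the noise is $(M,p)$-clustered, then every candidate satisfies
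$$|\delta-\delta'|^2\lesssim\frac{L}{pr}\,\frac{\|\tilde\rho\Phi\|^2}{n^2}+\eta^2L^2 .$$

### 7.3 Why the Square-Root Rate Is Lost

A program that occasionally takes much longer can hide those runs among the machine's outliers. This accounts for the term $s\eta^{1-1/k}$.

A bounded program has no such runs. However, once it is blurred by band-limited noise, it can imitate them. We construct a signed measure on $[-s,s]$ whose transform behaves, throughout the band, like that of a measure with a much wider support. Such behaviour is known as superoscillation (Berry, 1994). For $p=1/2$, our example keeps 99.98% of the noise distribution within a single window of length $M$.

## 8 Further Considerations

### 8.1 Unknown Noise Parameters

The interval $\mathcal I_r$ depends on $M$ and $p$ only through $r$. We may intersect the intervals for $r=2^{-j}/s$, $j\ge1$, computed at the levels $\alpha/(2j^2)$. The union bound preserves coverage.

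For $\eta\le1$, apply Proposition 12 with the smallest admissible $j$, which is of order $\ln(2L/(ps))$. The intersection then has width $O\big(\eta L\sqrt{1+\ln(j)/\ell}\big)$, simultaneously for all $(M,p)$ for which the noise is clustered.

### 8.2 Distant Programs

So far, $s$ has bounded both the variability of the programs and the gap between them. For fixed $p$ and $M\lesssim s$, the restriction on the gap can be removed without changing the rate.

**Proposition 13 (Separate baselines).** Suppose that each program is within $s$, in $L^k$ norm, of its own unknown constant. If $\sqrt{\ell/n}\le cp^{3/2}$, then the upper bound of Theorem 9 holds with $s$ replaced by $M+Csp^{-3/2}$, and with error probability $2\alpha$.

See Appendix C for the proof.

### 8.3 Common Shifts in Bandits

An adversarial shift shared by all actions is the defining feature of semiparametric bandits (Krishnamurthy et al., 2018; Kim, 2026). Zierahn et al. (2026) identify the best arm when the shifted means are bounded by a known $U$. Their sample size grows with $U^2$, and they show that this is unavoidable in the worst case.

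Their model requires only the means to shift additively. Ours, following Melis, shifts the whole distribution. Theorems 7 and 9 show that under this stronger structure, the worst-case bound can be replaced by the scale of the calm runs.

### 8.4 Oblivious Noise

Regression can tolerate an overwhelming fraction of outliers that are independent of the covariates (d'Orsi et al., 2021). There the error distribution is the same for all covariate values, which excludes Example 5.

The closest work is the noisy location problem of Diakonikolas et al. (2023). It corresponds to $k=2$, separate baselines, and i.i.d. noise with an atom of mass $a$ at zero. Their sample bound is exponential in $s/\omega$. Such noise is $(0,a^2/4)$-clustered with high probability, so Proposition 13 gives a bound polynomial in both $1/a$ and $s/\omega$. For fixed $a\le1/2$, it is $O((s/\omega)^4\ell)$. The jump construction of Appendix B.3, with $p=1/2$, shows that this is optimal.

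### 8.5 Deconvolution

The residual of Definition 6 is a statistical form of the cross-relation method for blind channel identification (Xu et al., 1995). Ratios of empirical transforms are standard in deconvolution with a separate sample of pure noise (Neumann, 1997). Fourier and Laplace transforms have also been used to locate a Gaussian null among shifted outliers (Jin and Cai, 2007; Carpentier et al., 2021). In our problem, all three distributions are unknown, the noise is never observed alone, and it reacts to the experiment.

## 9 Conclusions

Comparing mean run times in a stateful environment does not require bounded noise. We determined the optimal precision under two weak conditions on the realized noise. With a floor and bounded programs, the disturbed runs cost only a constant factor. Without a floor, or with heavy-tailed programs, they force a slower rate, which we identified.

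Some limitations remain. We keep the additive model and assume that a moment bound on the programs is known. The constants in Theorem 7 depend on $k$. Those in Theorem 9 are absolute but large, and we have not evaluated the estimators on real machines.

## References

- Berndtsson, B. and Ortega-Cerdà, J. (1995). On interpolation and sampling in Hilbert spaces of analytic functions. *J. Reine Angew. Math.*
- Berry, M. V. (1994). Faster than Fourier. In *Quantum Coherence and Reality*.
- Bretagnolle, J. and Huber, C. (1979). Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete*.
- Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.*
- Chen, J. and Revels, J. (2016). Robust benchmarking in noisy environments. arXiv:1608.04295.
- Diakonikolas, I., Karmalkar, S., Park, J. and Tzamos, C. (2023). First order stochastic optimization with oblivious noise. *NeurIPS*.
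- d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. *ICML*.
- Douglas, J. (1931). Solution of the problem of Plateau. *Trans. Amer. Math. Soc.*
- Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *J. Amer. Statist. Assoc.*
- Kim, S.-J. (2026). Nearly optimal best arm identification for semiparametric bandits. arXiv:2604.03969.
- Krishnamurthy, A., Wu, Z. S. and Syrgkanis, V. (2018). Semiparametric contextual bandits. *ICML*.
- Melis, G. (2026). The right call for software benchmarking: consistent decisions in stateful environments. arXiv:2606.17261.
- Neumann, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Stat.*
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
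- Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.*
- Zierahn, L., Koolen, W. M., Agrawal, S., Katsimerou, C. and van der Hoeven, D. (2026). Best arm identification for bandits with shifting means. arXiv:2610.10488.

## A Proofs for Floored Noise

The appendices use two standard tools, Lemmas 14 and 15, which are proved in Appendix D. In all lower bounds, $\theta=10^{-4}$. The estimate $0$ has error at most $2s$, which gives the term $s$ in both upper bounds.

### A.1 Upper Bound for Bounded Programs

*Proof of Lemma 8.* Let
$$q(\zeta)=\tilde\rho(\zeta)/\zeta=\int_0^{2s}e^{-\zeta x}\rho([0,x])\,dx .$$
Then $q(0)=-\int x\,d\rho$, and $e^{2s\zeta}q(\zeta)$ is bounded on $\operatorname{Re}\zeta\le y$. Since all $\epsilon_i\ge0$, the function $\Phi$ is bounded on the right half-plane. Hence
$$G(z)=e^{2s(y-z)}q(y-z)\,\Phi(y+z)$$
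is bounded and analytic on $\operatorname{Re}z\ge0$.

Poisson's formula gives $q(0)\Phi(2y)=G(y)=\int G(it)P_y(t)\,dt$. Because $\rho$ is real,
$$|q(y-it)|=|q(y+it)|\le|\tilde\rho(y+it)|/y .$$
Therefore $|G(it)|\le y^{-1}e^{2sy}|(\tilde\rho\Phi)(y+it)|$, and Cauchy–Schwarz completes the proof. ∎

*Proof of the upper bound in Theorem 7 for $k=\infty$.* The set of candidates is weakly compact, and both $\|Z_{\mu'}\|$ and $\delta'$ are continuous on it. We take the smallest $\delta'$ among the minimizers.

Apply Lemma 14 to $R_f$ and to $R_g$, with $b_i=3e^{-y\epsilon_i}$, $\lambda=\eta$ and $\beta=\alpha/2$. With probability at least $1-\alpha$,
$$\|R_f\|+\|R_g\|\le9\eta\,\Phi(2y)+2\ln(4/\alpha)/\eta .$$
The last term is at most $4\eta m$. If the noise is floored, then $m\le e^2\Phi(2y)$, so the whole bound is $O(\eta\Phi(2y))$.

The minimizer's residual is no larger than that of the true pair. Two applications of (2) give $\|\tilde\rho\Phi\|\lesssim\eta\Phi(2y)$. By Lemma 8 and (1), $|\hat\delta-\delta|\lesssim\eta/y=(M+s)\eta$. ∎

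### A.2 Upper Bound for Unbounded Programs

We may assume that $\eta$ is below a small constant depending on $k$, since otherwise the estimate $0$ suffices. Each node $y=j/L$ in (3) satisfies $yM\le1/2$ and $ys\le\eta^{1/k}/2$. In particular, $\tilde\mu(y)\ge1-ys\ge1/2$ for both programs.

*Stochastic error.* Apply Lemma 14 to the $2K$ scalars $R_f(y)$ and $R_g(y)$, with $\lambda=\eta$ and $\beta=\alpha/(2K)$. If the noise is floored, then $\sum b_i^2=9\Phi(2y)\le9\Phi(y)$ and $m\le2\Phi(y)$. Outside an event of probability $\alpha$, floored noise therefore gives $|R_f(y)|,|R_g(y)|\lesssim_k\eta\Phi(y)$ at every node. Hence
$$\ln\frac{S_g(y)}{S_f(y)}=\ln\tilde\mu_g(y)-\ln\tilde\mu_f(y)+O_k(\eta).$$

*Approximation error.* Since $K<k\le K+1$, the Taylor polynomial of $e^{-x}$ of degree $K$ has error at most $2x^k$ for $x\ge0$. Thus $1-\tilde\mu(y)$ is, up to $O((ys)^k)$, a polynomial in $ys$ with no constant term and coefficients of modulus at most $1$.

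Substitute this into $\ln(1-x)=-\sum_{j\le K}x^j/j+O(x^{K+1})$, which holds on $[0,1/2]$. We obtain
$$\ln\tilde\mu_g(y)-\ln\tilde\mu_f(y)=yQ(y)+O_k((ys)^k),$$
where $Q$ is a polynomial of degree less than $K$ with $Q(0)=\delta$. The remainder is $O_k(\eta)$.

The $K$-th difference of $Q$ vanishes, so $Q(0)=\sum_{j=1}^K(-1)^{j-1}\binom KjQ(j/L)$. Comparing with (3) gives $|\hat\delta-\delta|\lesssim_kL\eta$. ∎

### A.3 Lower Bound

Let $\Gamma_a$ be the gamma distribution with shape $4$ and scale $a$. For $X\sim\Gamma_1$ we have $\mathrm E X^{-1}=1/3$ and $\mathrm EX^{-2}=1/6$. For $x\ge0$, the inequality $\ln(1+v)\ge v-v^2/2$ gives
$$\mathrm{KL}([x]*\Gamma_a\,\|\,\Gamma_a)=\frac xa-3\,\mathrm E\ln\Big(1+\frac{x}{aX}\Big)\le\frac{x^2}{4a^2}.$$

We apply Lemma 15 twice, with $B=[0]$. The first $2m$ runs have independent noise with a distribution $\nu$ on $[0,\infty)$ such that $\nu([0,M])\ge1-\theta$. The noise then fails to be floored with probability at most $4^m\theta^m\le e^{-m}\le\alpha$. The remaining runs have gamma noise of a very large scale. By the display and convexity, their total divergence can be made arbitrarily small.

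*Shift.* If $M>0$, take $\nu=\Gamma_{M/25}$ and $A=[x]$, where $x=\min\{s,cM\eta\}$. The divergence per run is $O(c^2\eta^2)$.

*Jump.* Let $a=s\eta^{-1/k}$ and $\gamma=c\eta$. Take $A=(1-\gamma)[0]+\gamma[a]\in\mathcal M_k^+(s)$ and $\nu=(1-\theta)\sum_{j\ge0}\theta^j[ja]$. The divergence per run is at most $\chi^2(A*\nu\,\|\,\nu)=\gamma^2(1-\theta)/\theta$.

Since $m\eta^2=\ell$, Lemma 15 applies in both cases for small $c$. The means of $A$ and $B$ differ by $\min\{s,cM\eta\}$ and by $cs\eta^{1-1/k}$, respectively. This completes the proof of Theorem 7. ∎

## B Proofs for Clustered Noise

### B.1 The Polynomial Inequality

We multiply $q$ by an analytic function built from $W$ and bound the Dirichlet integral of the product. Energy arguments of this kind appear in sampling theory (Berndtsson and Ortega-Cerdà, 1995).

Let $H$ be analytic on the closed upper half-plane, including at infinity, where it vanishes. Its Dirichlet integral $\mathcal D(H)=\iint_{\operatorname{Im}z>0}|H'|^2$ satisfies
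$$\mathcal D(H)=\frac12\int_{\mathbb R}\operatorname{Im}(\bar HH')\,dx=\frac1{4\pi}\iint_{\mathbb R^2}\frac{|H(x)-H(x')|^2}{(x-x')^2}\,dx\,dx',\tag{4}$$
by Green's theorem and the formula of Douglas (1931).

*Proof of Lemma 11.* Let $\sigma(dt)=(D/I)W(t)\,dt$, a measure of mass $D$. Define
$$w_y=\sigma*P_y,\qquad U(x,y)=\int\ln|x+iy-t|\,\sigma(dt).$$

**Step 1: consequences of positive definiteness.** The function $w_y$ is positive definite, so $w_y(x)\le w_y(0)$. We have $\partial_yU=\pi w_y$, and $U(x,y)-U(0,y)\to0$ as $y\to\infty$. Therefore
$$U(x,y)-U(0,y)=\pi\int_y^\infty\big(w_v(0)-w_v(x)\big)dv\ge0.\tag{5}$$

As $y$ grows, $\pi yw_y(0)=\int y^2/(t^2+y^2)\,\sigma(dt)$ increases continuously from $0$ to $D$. Fix $y$ so that it equals $1/32$.

Every interval of length $2y$ has $\sigma$-mass at most $2\pi yw_y(0)=1/16$. The region $|t|>6y$ therefore contributes at most $\frac18\sum_{j\ge0}(6+2j)^{-2}<\frac1{64}$ to the last integral. It follows that
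$$\sigma([-6y,6y])\ge1/64.\tag{6}$$

**Step 2: an energy identity.** Let
$$G(z)=\exp\Big(U(0,2y)-\int\log(z+iy-t)\,\sigma(dt)\Big),$$
and put $H(z)=q(z-iy)G(z)$ and $H^*(z)=\overline{q(\bar z-iy)}\,G(z)$. Near infinity, $G$ is $z^{-D}$ times an analytic function, so (4) applies to $H$ and $H^*$. By (5),
$$|H(t+iy)|\le|q(t)|\quad\text{for real }t,\qquad|H(iy)|=|q(0)|.\tag{7}$$

On the real line, $|H^*|=|H|$ and $\operatorname{Im}(G'/G)=\pi w_y$. The two polynomial factors are conjugate there. Their contributions cancel when we add the first formula in (4) for $H$ and for $H^*$. Writing $\mathcal D=\mathcal D(H)$, we get
$$\mathcal D\le\mathcal D(H)+\mathcal D(H^*)=\pi\int|H(x)|^2w_y(x)\,dx.\tag{8}$$

**Step 3: removing the smoothing.** The mean of $H$ under $P_y(\cdot-t)$ is $H(t+iy)$. Splitting the second moment into squared mean and variance, and integrating over $t$, gives
$$\int|H|^2w_y=\int|H(t+iy)|^2\sigma(dt)+\frac12\iint|H(x)-H(x')|^2\,V(x,x')\,dx\,dx',$$
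where $V(x,x')=\int P_y(x-t)P_y(x'-t)\,\sigma(dt)$. One of $|x-t|$ and $|x'-t|$ is at least $|x-x'|/2$, so
$$V(x,x')\le\frac{4y\,(w_y(x)+w_y(x'))}{\pi(x-x')^2}\le\frac1{4\pi^2(x-x')^2}.$$
By the second formula in (4), the variance term is at most $\mathcal D/(2\pi)$. Substituting into (8) and rearranging,
$$\mathcal D\le2\pi\int|H(t+iy)|^2\sigma(dt).\tag{9}$$

**Step 4: evaluation at the origin.** Let $Y=\int_{|t|>r}|q|^2d\sigma$. Since $W\le1$, we have $\sigma([-r,r])\le2c_0$. By (6), $r<6y$, and the set $\{r<|t|\le6y\}$ has mass at least $1/128$. By (7), it contains a point $t$ with $|H(t+iy)|^2\le128Y$.

The mean value inequality on discs of radius $y$ gives $|H'(t+iy)|^2\le\mathcal D/(\pi y^2)$. So $H(t+iy)$ varies by at most $7\sqrt{\mathcal D}$ over $[-6y,6y]$, and
$$\sup_{|t|\le6y}|H(t+iy)|^2\le256Y+98\mathcal D.\tag{10}$$

In (9), use (7) for $|t|>r$ and (10) for $|t|\le r$. This yields $\mathcal D\le2\pi Y+4\pi c_0(256Y+98\mathcal D)$, whence $\mathcal D\le8Y$. Now (7) and (10) give $|q(0)|^2\le1040Y$, which implies the claim. ∎

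### B.2 Upper Bound

*Proof of Proposition 10.* Apply Lemma 14 to $R_f$ and $R_g$ with $b_i=3$, $\beta=\alpha/2$ and the optimal $\lambda$. Each norm is at most $e_\alpha/2$ with probability at least $1-\alpha/2$. The other claims follow from (2). ∎

*Proof of Proposition 12.* Let $D=\lceil d\rceil$, $\Omega=d/(4eL)$ and
$$W(t)=n^{-2}|\Phi(it)|^2\,(1-|t|/\Omega)_+ .$$
This is a product of positive definite functions, with values in $[0,1]$. Since $\Omega M\le1$, clustering gives
$$I=\int W=\frac\Omega{n^2}\sum_{i,j}\Big(\frac{\sin(\Omega(\epsilon_i-\epsilon_j)/2)}{\Omega(\epsilon_i-\epsilon_j)/2}\Big)^2\ge\frac{p\Omega}2 .$$
Thus $I/D\ge p/(50L)$, and $r$ is admissible in Lemma 11.

The Taylor polynomial of $e^{ix}$ of degree $D-1$ has error at most $2|x|^d/(D-1)!\le2(2e|x|/d)^d$. By (1), we can write $\tilde\rho(it)=t\,q(t)+E(t)$, where $\deg q<D$ and $|q(0)|=|\delta-\delta'|$. For $|t|\le\Omega$, the remainder satisfies
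$$|E(t)|\le4\Big(\frac{4es|t|}d\Big)^d=4\Big(\frac sL\Big)^d\Big(\frac{|t|}\Omega\Big)^d\le\frac{4\eta|t|}\Omega .$$

Lemma 11 now gives
$$c_0\frac ID|\delta-\delta'|^2\le2\int_{|t|>r}\frac{|\tilde\rho(it)|^2}{t^2}W(t)\,dt+\frac{32\eta^2I}{\Omega^2}\le\frac{4\|\tilde\rho\Phi\|^2}{rn^2}+\frac{32\eta^2I}{\Omega^2}.$$
The claim follows because $D/I\lesssim L/p$ and $D/\Omega^2\lesssim L^2$. ∎

For the upper bound in Theorem 9, choose a finite $d>1$ for which $L$ is within a factor $2$ of its infimum. Take $r=c_0p/(50L)$, and report the midpoint of $\mathcal I_r$, or $0$ if it is empty. On the event of Proposition 10, clustered noise gives
$$|\hat\delta-\delta|^2\lesssim\frac{L^2\ell}{p^2n}+\eta^2L^2=2\eta^2L^2.\qquad∎$$

### B.3 Lower Bound

Let $K=\lfloor1/(2p)\rfloor\asymp1/p$. We use i.i.d. noise whose distribution $\nu$ puts mass at least $1-2\theta$ on $K$ intervals of length $M$. The probability that more than $n/4$ values fall outside these intervals is at most $2^n(2\theta)^{n/4}\le e^{-n}\le\alpha$. Otherwise, by Cauchy–Schwarz, at least $(3n/4)^2/K\ge pn^2$ pairs are within distance $M$.

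We have $np^2\eta^2=\ell$. So Lemma 15 applies as soon as the divergence per run is $O(c^2p^2\eta^2)$ and $c$ is small.

*Shift.* If $M>0$, let $\nu$ be centred Gaussian with standard deviation $KM/10$. Take $B=[0]$ and $A=[\min\{s,cM\eta\}]$. This gives $\omega^*\gtrsim\min\{s,M\eta\}$.

*Jump.* Let $\eta_1=\min\{\eta,1\}$, $a=s\eta_1^{-1/k}$ and $\gamma=c\eta_1$. Take $B=[0]$, $A=(1-\gamma)[0]+\gamma[a]$ and $\nu\propto\sum_{j\in\mathbb Z}e^{-20|j|/K}[ja]$. The atoms with $|j|\ge K/2$ have total mass at most $2e^{-10}<2\theta$. Also,
$$\chi^2(A*\nu\,\|\,\nu)\le\gamma^2(e^{20/K}-1)^2\lesssim\gamma^2p^2 .$$
This gives $\omega^*\gtrsim s\eta_1^{1-1/k}$.

Let $L$ now denote the infimum in Theorem 9. The two constructions prove the theorem unless
$$\eta<1,\qquad L>58M,\qquad L>58s\eta^{-1/k}.$$
Assume these inequalities. Then $M>0$, since $M=0$ would give $L=s\eta^{-1/k}$.

Put $d_0=L/(2M)>29$. If $d_0>k$, then $L\le kM+s\eta^{-1/k}<L/2+L/58$, which is impossible. So $d_0\le k$, and $L\le d_0M+s\eta^{-1/d_0}$ yields
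$$(L/2s)^{d_0}\le1/\eta.\tag{11}$$

Let $b=\lfloor d_0/29\rfloor\ge1$ and $a=\theta Mb/3\asymp L$. Choose an odd integer $N$ between $bL/(8s)$ and $bL/(4s)$; then $N>7b$. We construct the programs and the noise with lengths measured in units of $a$.

**Step 1: the programs.** Let $h=\pi/N$, $u(t)=\sin(ht)/h$, $u_j=u(j)$ and $\gamma=c\eta$. Define $\rho$ by
$$\hat\rho=i\gamma\,u\,\Big(1-\frac{u^2}{u_{2b}^2}\Big)^{10b}\prod_{j=1}^{2b}\Big(1-\frac{u^2}{u_j^2}\Big)^2 .$$
The function $iu$ is the Fourier transform of $([h]-[-h])/(2h)$. So $\rho$ is a real signed measure with mass zero and first moment $\gamma$, supported in $[-29bh,29bh]$. In the original units, this radius is $29\pi ba/N\le s$.

The factor $1-u^2/u_j^2$ corresponds to a measure of total variation at most $1+\sin^{-2}(hj)\le(N/j)^2$. Hence, by (11),
$$\|\rho\|_{\rm TV}\le\gamma N\Big(\frac N{2b}\Big)^{20b}\Big(\frac{eN}{2b}\Big)^{8b}\le\gamma\Big(\frac{2N}b\Big)^{29b}\le\frac\gamma\eta\le1 .$$
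Complete the positive and negative parts of $\rho$ to probability distributions $A$ and $B$ by adding mass at $0$. Both are admissible for every $k$. Moreover, $A-B=\rho$ and $B\ge\frac12[0]$.

**Step 2: the transform on the band $|t|\le b$.** For odd $N$, we have the product formula
$$\sin\pi t=\pi u\prod_{1\le j<N/2}(1-u^2/u_j^2).$$
It gives $\hat\rho(t)=i\gamma\,e^{-\varphi(t)}\sin^2(\pi t)/(\pi^2u(t))$, where
$$\varphi=2\sum_{2b<j<N/2}\ln\Big(1-\frac{u^2}{u_j^2}\Big)-10b\ln\Big(1-\frac{u^2}{u_{2b}^2}\Big).$$

On the band, $u^2\le u_{2b}^2/2$, $|u|\asymp|t|$ and $|u'|\le1$. From $2j/\pi\le u_j\le j$ we get $\sum_{2b<j<N/2}u_{2b}^2/u_j^2<5b$. The inequality $\ln(1-\lambda x)\ge\lambda\ln(1-x)$, valid for $\lambda\in[0,1]$ and $x\in[0,1)$, then shows that $\varphi\ge0$. Differentiation gives $|\varphi'|\lesssim b|u|/u_{2b}^2\lesssim1$.

Let $v$ be the distance from $t$ to the nearest integer. We conclude that
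$$|\hat\rho(t)|\lesssim\frac{\gamma v}{1+|t|},\qquad|\hat\rho'(t)|\lesssim\frac\gamma{1+|t|}\qquad(|t|\le b).\tag{12}$$

**Step 3: the noise.** Let $J=\lceil K/2\rceil$. Let $\Lambda$ be the distribution of $2\pi(X-X')$, for independent $X,X'$ uniform on $\{1,\dots,J\}$. It has $2J-1\le K$ atoms. Let $\kappa$ be the Fejér density $(1-\cos bx)/(\pi bx^2)$, and set
$$\nu=\kappa*\big((1-\theta)\Lambda+\theta P_J\big).$$

The mass of $\kappa$ outside $[-M/2a,M/2a]$ is at most $8a/(\pi bM)<\theta$. So $\nu$ is concentrated as required. Since $\kappa$ has mass at least $1/2$ on $[-3,3]$, the density of $\nu$ is $\gtrsim J/(J^2+x^2)$.

The transform of $\nu$ is
$$\hat\nu(t)=\Big(1-\frac{|t|}b\Big)_+\Big((1-\theta)\Big(\frac{\sin\pi Jt}{J\sin\pi t}\Big)^2+\theta e^{-J|t|}\Big).$$
It is Lipschitz and vanishes outside the band. Almost everywhere,
$$|\hat\nu(t)|\lesssim(1+Jv)^{-2},\qquad|\hat\nu'(t)|\lesssim J(1+Jv)^{-2}.\tag{13}$$

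**Step 4: the divergence.** Using $B*\nu\ge\nu/2$, Plancherel's theorem, (12) and (13),
$$\begin{aligned}\chi^2(A*\nu\,\|\,B*\nu)&\lesssim\int\Big(J+\frac{x^2}J\Big)(\rho*\nu)(x)^2dx\\&\lesssim J\int|\hat\rho\hat\nu|^2dt+\frac1J\int|(\hat\rho\hat\nu)'|^2dt\\&\lesssim\frac{\gamma^2}J\int\frac{dt}{(1+|t|)^2(1+Jv)^2}\lesssim\frac{\gamma^2}{J^2}.\end{aligned}$$
This is $O(c^2p^2\eta^2)$, so Lemma 15 applies. In the original units, the means of $A$ and $B$ differ by $a\gamma\asymp L\eta$. This completes the proof of Theorem 9. ∎

## C Proof for Distant Programs

*Proof of Proposition 13.* Let $t_f$ and $t_g$ be the two baselines. Put $L_0=M+C_1sp^{-3/2}$ and $\psi(x)=(1-|x|/L_0)_+$. In this proof, norms and inner products are those of $L^2(dx/L_0)$. Define
$$H=\frac1n\sum_i\psi(\cdot-\epsilon_i),\qquad H_f=\frac2n\sum_i\mathbb 1_{F_i=f}\,\psi(\cdot-T_i),$$
and $H_g$ likewise.

We have $\|\psi(\cdot-x)-\psi\|\le2|x|/L_0$. Together with Lemma 14, this shows that with probability at least $1-\alpha$, both $\|H_f-H(\cdot-t_f)\|$ and $\|H_g-H(\cdot-t_g)\|$ are at most $\zeta=C(\sqrt{\ell/n}+s/L_0)$. For large $C_1$ and small $c$, we have $\zeta<p^{3/2}/120$.

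Choose any $x$ with $\|H_f-H_g(\cdot-x)\|\le2\zeta$; the value $t_f-t_g$ qualifies. Its error $v=x-t_f+t_g$ satisfies $\|H-H(\cdot-v)\|\le4\zeta$. Clustering gives $\|H\|^2\ge p/6$. Hence, for every integer $j$,
$$\langle H,H(\cdot-jv)\rangle\ge p/6-8j^2\zeta^2 .$$
These inner products are nonnegative, and at least $\sqrt{p/96}/\zeta$ of them are at least $p/12$. Their sum therefore exceeds $1$.

If $|v|\ge L_0$, however, then $\sum_j\psi(\cdot-jv)\le1$, so the sum is at most $\int H\,dx/L_0=1$. Thus $|v|<L_0$.

Now add $x$ to all measurements of $g$. Both programs are then within $s+L_0$ of $t_f$. On the imaginary axis, the shift multiplies $R_g$ by a factor of modulus one. The event of Proposition 10 is therefore unchanged, even though $x$ depends on the data. Apply the estimator of Appendix B.2 with $s+L_0$ in place of $s$, and add $x$ to the result. ∎

## D Mathematical Preliminaries

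The first lemma is a form of the inequality of Pinelis (1994) that allows predictable bounds.

**Lemma 14 (Martingales in Hilbert space).** Let $\xi_1,\dots,\xi_n$ be martingale differences in a separable Hilbert space, with $\|\xi_i\|\le b_i$ for predictable $b_i$. For fixed $\lambda>0$ and $\beta\in(0,1)$, with probability at least $1-\beta$,
$$\Big\|\sum_i\xi_i\Big\|\le\frac\lambda2\sum_ib_i^2+\frac1\lambda\ln\frac2\beta .$$

*Proof.* Condition on the past, and let $X=\sum_{j<i}\xi_j$. Then
$$\|X+\xi_i\|^2\le\|X\|^2+b_i^2+2\operatorname{Re}\langle X,\xi_i\rangle .$$
The right side lies between $(\|X\|-b_i)^2$ and $(\|X\|+b_i)^2$, and its mean is their midpoint. The function $x\mapsto\cosh(\lambda\sqrt x)$ is convex and increasing, so
$$\mathrm E\cosh(\lambda\|X+\xi_i\|)\le\cosh(\lambda\|X\|)\cosh(\lambda b_i)\le\cosh(\lambda\|X\|)\,e^{\lambda^2b_i^2/2}.$$
Hence $\cosh(\lambda\|\sum_i\xi_i\|)\exp(-\lambda^2\sum_ib_i^2/2)$ has expectation at most $1$. Markov's inequality and $\cosh x\ge e^x/2$ complete the proof. ∎

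**Lemma 15 (Two instances).** Let $A$ and $B$ belong to the program class, with means differing by $\Delta>0$. Suppose that independent noise $\epsilon_i\sim\nu_i$ satisfies the noise condition with probability at least $1-\alpha$, and that
$$\sum_i\mathrm{KL}(A*\nu_i\,\|\,B*\nu_i)\le\ell/12 .$$
Then $\omega^*\ge\Delta/2$.

*Proof.* Let $\mu_g=(A+B)/2$, and let $\mu_f$ be $A$ or $B$. The two deltas are $\pm\Delta/2$. By the chain rule, under any design the two distributions of the observations have divergence at most $\ell/12$.

The inequality of Bretagnolle and Huber (1979) states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. An estimator of precision below $\Delta/2$ has the wrong sign with probability at most $2\alpha$ in each instance. So $4\alpha\ge\frac12\alpha^{1/12}$, which is false for $\alpha\le1/10$. ∎
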